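# Synchronizing before smoothing: a sharp threshold in dynamic angular synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dynamic angular synchronization, $n$ angles drift smoothly over $T$ time points, and their pairwise offsets are measured in Gaussian noise of level $\sigma$. Araya, Cucuringu and Tyagi proposed smoothing the data and then synchronizing, as well as synchronizing each snapshot and then smoothing. They analysed only the former. We determine what the latter can achieve, and find a sharp transition at $\sigma=\sqrt n$. Below this level, synchronizing first is minimax rate-optimal. Above it, every equivariant solver, whatever its running time and numerical precision, retains only an $O(1/n)$ fraction of the Fisher information of a snapshot. Up to constants, no such solver then does better than reading off one column of the measurement matrix, however its outputs are processed. We also find the exact order of the risk of their local trust-region algorithm. It is optimal below the threshold, and above it behaves as if the noise variance were multiplied by $n^2$.

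## 1 Introduction

Group synchronization asks for $n$ group elements given noisy observations of their ratios. Good solvers exist for the static problem. When the elements change over time, it is therefore tempting to run a solver on each snapshot and smooth the resulting trajectories. This paper computes the price of doing so for the group $\mathrm{SO}(2)$.

### 1.1 Angular synchronization

In angular synchronization [19] with additive Gaussian noise (AGN), one observes $g_i^*\overline{g_j^*}+\sigma W_{ij}$ for $i<j$, where $|g^*_i|=1$. If $\sigma^2=o(n)$, the minimax squared error is of order $\sigma^2$ [10], and the spectral method attains it [23]. The leading eigenvector correlates with $g^*$ up to $\sigma=\sqrt n$, an instance of the Baik–Ben Arous–Péché transition [3, 5]. Beyond that level, a single snapshot cannot be reliably told apart from noise [15].

### 1.2 Dynamic angular synchronization

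In the model of [1], one snapshot is observed at each time $k\in[T]$. The signals are anchored by $g_1^*(k)=1$ and satisfy
$$\sum_{k=1}^{T-1}\|g^*(k+1)-g^*(k)\|_2^2\le S_T. \tag{1.1}$$
For an estimator that smooths the measurement matrices first, [1, Corollary 1] gives a squared error of order $\sigma^{4/3}T^{2/3}S_T^{1/3}n^{5/3}$ when $T$ is large. The opposite order is used by `LTRS-GS-DynSync` [1, Algorithm 2], which solves a trust-region subproblem (TRS) at each time and then smooths. No guarantee is given for it. We ask how well it performs, and how far it could be improved by a better solver or a better smoother.

All our answers have the form
$$\psi(v):=\min\big\{nT,\ vT,\ v+v^{2/3}T^{2/3}S_T^{1/3}\big\}$$
for some *effective variance* $v$.

**Main contributions.** Fix $\epsilon\in(0,1)$. We prove matching upper and lower bounds of order $\psi(v)$ on the worst-case squared error, with $v$ as follows.

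| | $\sigma\le(1-\epsilon)\sqrt n$ | $\sigma\ge(1+\epsilon)\sqrt n$ |
|---|---|---|
| Unrestricted estimators (benchmark) | $\sigma^2$ | $\sigma^2$ |
| Best equivariant solver, best post-processing | $\sigma^2$ | $n\sigma^2$ |
| `LTRS-GS-DynSync`, best smoothing parameter | $\sigma^2$ | $n^2\sigma^2$ |

The bounds hold for all $T$ and $S_T$, with constants depending only on $\epsilon$. The last row needs $n\ge n_0(\epsilon)$.

- The second row (Theorem 2) rests on an information bound for all equivariant solvers (Theorem 1). These include maximum likelihood, semidefinite and spectral relaxations, and posterior sampling. The bound holds all the way to the threshold and loses no logarithm.
- The third row (Theorem 3) shows that, above the threshold, the TRS step is worse than discarding every measurement that does not involve the anchor.

For example, take $S_T=0$. At $\sigma=0.99\sqrt n$, the error per angle vanishes in all three rows once $T\to\infty$. At $\sigma=1.01\sqrt n$, the rows need $T\gg1$, $T\gg n$ and $T\gg n^2$ respectively.

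### 1.3 Related work

**Dynamic synchronization.** Solving locally and then smoothing was analysed for translation synchronization in [2]; see also [21]. With Gaussian noise, the local least-squares solution in that linear model is a sufficient statistic, so nothing is lost. The dependence of $\psi$ on $T$ and $S_T$ is the one known for denoising on a path [17].

**Aggregating local estimates.** Distributed PCA by averaging local eigenvectors or projectors is studied in [9, 11], with guarantees when each local estimate is accurate. Lower bounds for arbitrary local summaries usually assume a bit budget [4, 6]. We follow Barnes, Han and Özgür [4] in bounding the Fisher information of a summary. In our model, their Theorem 2 gives $O(Bn/\sigma^2)$ for $B$ bits. This is vacuous once $B\ge n$ and does not apply to real-valued angles.

**Sources of the techniques.** El Alaoui and Gaitonde [8] proved that the high-temperature Sherrington–Kirkpatrick covariance matrix is within $O(1)$ of a resolvent in Frobenius norm; see also [7]. Lemma 1 is a counterpart of their result for the planted circle model, with a different proof. The moment inequality used there is of the type studied in [14]. Lemma 2 combines Maurey–Pisier interpolation [16] with chaining of Lipschitz functions as in Schechtman [18]. To our knowledge, the coupling in Lemma 3 and its use with the resolvent formula to bound information are new.

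### 1.4 Paper structure

Section 2 defines the model and the estimators. Section 3.1 proves the information bound, Section 3.2 derives the minimax risk, and Section 3.3 treats the TRS algorithm. Section 4 lists what remains open. Three lemmas are proved in the appendices.

## 2 Problem setup and algorithms

### 2.1 Notation

We write $\iota=\sqrt{-1}$, $X^H$ for the conjugate transpose, $\circ$ for the entrywise product, and $\|\cdot\|$ for the Euclidean norm. The constants $c,C>0$ are absolute and may change between lines. A subscript $\epsilon$ indicates dependence on $\epsilon$. Throughout, $n\ge2$ and $d=n-1$.

Let $\mathbb T=\{g\in\mathbb C^n:|g_j|=1\ \forall j,\ g_1=1\}$. This is a group under $\circ$, with uniform probability measure $dg$. The map $\operatorname{ph}(z)=z/|z|$ acts entrywise, with $\operatorname{ph}(0)$ drawn uniformly from the circle. It satisfies
$$|\operatorname{ph}(z)-\operatorname{ph}(w)|\le 2|z-w|/|w|. \tag{2.1}$$

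Let $\mathbb H$ be the space of $n\times n$ Hermitian matrices with zero diagonal, with the Frobenius norm. The group $\mathbb T$ acts on it isometrically by $(h\cdot Y)_{ij}=h_i\bar h_jY_{ij}$. The noise matrix $W\in\mathbb H$ has independent $C\mathcal N(0,1)$ entries above the diagonal, so it is the standard Gaussian vector of $\mathbb H$. We use three standard facts.

- **(F1)** If $F$ is 1-Lipschitz, each of the events $\pm(F(W)-\mathbb EF(W))\ge t$ has probability at most $e^{-t^2/2}$.
- **(F2)** We have $\mathbb E\lambda_{\max}(W)\le2\sqrt n+C\sqrt{\log n}$, and $\lambda_{\max}(W)/\sqrt n\to2$ in probability. See [12] for the GUE; removing its diagonal costs $O(\sqrt{\log n})$. Also, a $q\times q$ Hermitian matrix $N$ with independent centered upper entries of sub-Gaussian norm at most $K$ has $\mathbb E\|N\|_{op}^2\le CK^2q$ [22, §4.4].
- **(F3)** (Davis–Kahan.) Let $\|g\|^2=q$, and let $u$ be a unit leading eigenvector of $gg^H+N$ with $u^Hg\ge0$. Then $\|(I-uu^H)g\|\le\|\sqrt q\,u-g\|\le 3\|N\|_{op}/\sqrt q$.

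### 2.2 Problem setup

We observe $A(k)=g^*(k)g^*(k)^H-I+\sigma W(k)$ for $k\in[T]$, where the $W(k)$ are independent copies of $W$. The parameters $\sigma>0$ and $S_T\ge0$ are known. The *risk* of an estimator $\hat g$ is the supremum of $\mathbb E\sum_k\|\hat g(k)-g^*(k)\|^2$ over all $g^*\in\mathbb T^T$ obeying (1.1). The least risk of any estimator is denoted $\mathcal R$.

Put $\beta=1/\sigma$ and $\lambda=\beta\sqrt n$. We work with the rescaled snapshot
$$Y=\beta(gg^H-I)+W=\begin{pmatrix}0&y^H\\ y&\tilde Y\end{pmatrix},\qquad g=\begin{pmatrix}1\\ \tilde g\end{pmatrix},$$
and call its law $P_g$. If $Y\sim P_g$, then $h\cdot Y\sim P_{h\circ g}$.

### 2.3 Estimators that synchronize first

A *synchronizer* is a measurable, possibly randomized map $\phi:\mathbb H\to\mathbb T$ that is *equivariant*: for each $h\in\mathbb T$ and almost every $Y$, $\phi(h\cdot Y)$ has the law of $h\circ\phi(Y)$. In words, the solver does not depend on where each node places its zero angle.

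A *summary with $B$ side bits* is a pair $U=(\phi,M)$. Here $\phi$ is a synchronizer, and $M\in\{0,1\}^B$ is an arbitrary randomized function of $(Y,\phi)$.

A *synchronize-first procedure* computes a summary $U(k)$ from each snapshot separately, by rules that may depend on $k$. It then returns an arbitrary function of $U(1),\dots,U(T)$. We write $\mathcal R_B$ for the least risk of such a procedure.

**Remark 1.** The main case is $B=0$. Side bits accommodate confidence weights, such as the moduli of a relaxed solution, stored to finite precision. One cannot allow arbitrary real side information, or drop equivariance, since a single real number can encode $Y$.

**Local sphere relaxation.** The local step of [1, Algorithm 2] is
$$x(Y)=\arg\max_{x\in\mathbb C^d,\ \|x\|^2=d}\ x^H\tilde Yx+2\operatorname{Re}(y^Hx).$$
Let $\gamma_1\ge\dots\ge\gamma_d$ and $u_1,\dots,u_d$ be the eigenvalues and eigenvectors of $\tilde Y$, and put $y_{[a]}=u_a^Hy$. Almost surely $y_{[1]}\ne0$. In that case [13] the maximizer is unique and equals
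$$x=\sum_a\frac{y_{[a]}}{\mu-\gamma_a}u_a,\qquad\text{where }\mu>\gamma_1\text{ solves }\sum_a\frac{|y_{[a]}|^2}{(\mu-\gamma_a)^2}=d. \tag{2.2}$$

**Global smoothing.** The path Laplacian has eigenvectors $k\mapsto\cos(\pi l(k-\frac12)/T)$ and eigenvalues $4\sin^2(\pi l/2T)$, for $0\le l<T$. Let $\Pi=\Pi_\tau$ be the projection onto the first $\tau$ of them. Then $\sum_l\Pi_{kl}^2=\Pi_{kk}\le2\tau/T$ and $\sum_k\Pi_{kk}=\tau$. For every vector-valued sequence $f$,
$$\|f-\Pi f\|^2\le \frac{T^2}{\tau^2}\,\mathbb 1_{\tau<T}\sum_k\|f(k+1)-f(k)\|^2. \tag{2.3}$$
For $v>0$, the choice $\tau=\min\{T,1+\lfloor(T^2S_T/v)^{1/3}\rfloor\}$ gives
$$\min\{nT,\ v\tau+S_TT^2\tau^{-2}\mathbb 1_{\tau<T}\}\le2\psi(v). \tag{2.4}$$

Given local estimates $e(k)\in\mathbb C^d$, the *smoothed estimator* is
$$\hat g(k)=\big(1,\operatorname{ph}((\Pi e)(k))\big). \tag{2.5}$$
With $e(k)=x(Y(k))$, this is `LTRS-GS-DynSync`. We write $\mathcal R_{\rm TRS}$ for its risk under the best $\tau\in[T]$. It uses exact moduli, so we analyse it separately from $\mathcal R_B$.

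We consider three local estimates: $x(Y)$, its rounding $\operatorname{ph}(x(Y))$, and the *column rule* $\operatorname{ph}(y)$. With a leading 1 added, the last two are synchronizers. Under $P_g$, each has the law of $\tilde g\circ z$, where $z$ is its value under $P_{\mathbf 1}$. The law of $z$ is invariant under permutations and conjugation, and $\|z\|^2=d$. Hence $\mathbb E|z_j|^2=1$, the variable $\operatorname{Im}z_j$ is symmetric, and
$$m:=\mathbb Ez_j$$
is real and independent of $j$.

## 3 Analysis

### 3.1 Information retained by a synchronizer

Let $Q$ be the law of $W$. The likelihood ratio and its gradient in the angles of $g$ are
$$\ell(Y,g)=\frac{dP_g}{dQ}=\exp\Big(\beta g^HYg-\beta^2\tbinom n2\Big),\qquad s(Y,g)=2\beta\operatorname{Im}(\bar g\circ Yg).$$
Under $P_g$, the score $s$ is a centered Gaussian vector, and for $a\in\mathbb R^n$,
$$\operatorname{Var}\langle a,s\rangle=2\beta^2\sum_{i<j}(a_i-a_j)^2\le2\lambda^2\|a\|^2. \tag{3.1}$$

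Draw $g$ uniformly from $\mathbb T$ and $Y$ from $P_g$. For a statistic $U$ of $Y$, define
$$J(U)=\mathbb E\,\big\|\mathbb E[s(Y,g)\mid g,U]\big\|^2 .$$
This is the trace of the Fisher information of $U$, averaged over $g$. By Jensen's inequality,
$$J(U)\le J(Y)=2n(n-1)/\sigma^2. \tag{3.2}$$

Let $P$ be the marginal law of $Y$, and let $Z=dP/dQ=\int\ell(Y,g)\,dg$. Let $\pi_Y$ be the posterior law of $g$. Set
$$\Sigma(Y)=\int gg^H\,d\pi_Y,\qquad H(Y)=(1+\lambda^2-2\beta^2)I-\beta Y,\qquad R(Y)=H(Y)\Sigma(Y)-I.$$
In this subsection $\lambda<1$ and $\kappa=1-\lambda$.

The plan is as follows. We show that the posterior changes little when $Y$ moves by $O(\sqrt n)$. We then show that a move of this size suffices to make $Y$ independent of the output of any synchronizer.

**Lemma 1 (Posterior stability).** *We have $\mathbb E_QZ^2\le1/\kappa$ and $\mathbb E_P\|R\|_F\le2\kappa^{-3/2}$. There is a constant $C_0\ge8$ such that, if $n\ge C_0\kappa^{-5}$, the set $\mathcal G=\{\lambda_{\max}(Y)\le(2+\kappa^2/4)\sqrt n\}$ has $P(\mathcal G^c)\le Cn^{-10}$, and all $Y,Y'\in\mathcal G$ satisfy*
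$$\|\Sigma(Y)\|_{op}\le2\kappa^{-2}(1+\|R(Y)\|_F), \tag{3.3}$$
$$\|\Sigma(Y)-\Sigma(Y')\|_F\le4\kappa^{-4}\beta\|Y-Y'\|_F+2\kappa^{-2}\big(\|R(Y)\|_F+\|R(Y')\|_F\big). \tag{3.4}$$

*Proof.* Let $g,h$ be independent and uniform on $\mathbb T$. Put $\rho=g^Hh$ and $X=|\rho|^2/n$. By the multinomial theorem, $\mathbb E|\rho|^{2k}=k!^2c_k$, where $c_k$ is the coefficient of $t^k$ in $\Phi^n$ and $\Phi(t)=\sum_jt^j/j!^2$. Coefficientwise we have $\Phi'\le\Phi$, and hence $(\Phi^n)'\le n\Phi^n$. Thus $(k+1)c_{k+1}\le nc_k$, which gives
$$\mathbb EX^{k+1}\le(k+1)\mathbb EX^k,\qquad \mathbb EX^k\le k!. \tag{3.5}$$

The measure $\ell(Y,g)\ell(Y,h)\,dQ$ has total mass $e^{\lambda^2(X-1)}$. Hence $\mathbb E_QZ^2\le\mathbb Ee^{\lambda^2X}\le(1-\lambda^2)^{-1}\le1/\kappa$.

After normalization, this measure is the law of $\beta(gg^H+hh^H-2I)+W$. Under it, $H=H_0-\beta W$ with $H_0=(1+\lambda^2)I-\beta^2(gg^H+hh^H)$. We have
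$$H_0g=g-\beta^2\bar\rho h,\qquad H_0h=h-\beta^2\rho g,\qquad \mathbb EW^2=(n-1)I.$$
Therefore the quantity
$$\langle Hgg^H-I,\,Hhh^H-I\rangle_F=\bar\rho\,g^HH^2h-g^HHg-h^HHh+n$$
has mean
$$|\rho|^2(1-\lambda^2+\beta^2)+\beta^4|\rho|^4-n=n\big[(1-\lambda^2)X-1\big]+\lambda^2X+\lambda^4X^2 .$$
Since $ZR=\int\ell(Y,g)(Hgg^H-I)\,dg$, it follows that
$$\mathbb E_Q\|ZR\|_F^2=\mathbb E\,e^{\lambda^2(X-1)}\Big(n\big[(1-\lambda^2)X-1\big]+\lambda^2X+\lambda^4X^2\Big).$$
The term carrying the factor $n$ is nonpositive, because by (3.5),
$$\mathbb E\,e^{\lambda^2X}\big[(1-\lambda^2)X-1\big]=\sum_{k\ge0}\frac{\lambda^{2k}}{k!}\big(\mathbb EX^{k+1}-(k+1)\mathbb EX^k\big)\le0 .$$
Again by (3.5), the other terms total at most $(1-\lambda^2)^{-2}+2(1-\lambda^2)^{-3}\le3\kappa^{-3}$. So $\mathbb E_P\|R\|_F=\mathbb E_Q\|ZR\|_F\le2\kappa^{-3/2}$.

Now let $n\ge C_0\kappa^{-5}$, so that $\kappa^2\sqrt n\ge C_0^{2/5}n^{1/10}$. For large $C_0$, (F1) and (F2) give $Q(\mathcal G^c)\le e^{-cn^{1/5}}$. Hence $P(\mathcal G^c)\le(Q(\mathcal G^c)/\kappa)^{1/2}\le Cn^{-10}$.

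On $\mathcal G$ we have $H\succeq(\kappa^2-\kappa^2/4-2/n)I\succeq(\kappa^2/2)I$. Both remaining inequalities follow from $\Sigma=H^{-1}(I+R)$ and
$$H(Y)^{-1}-H(Y')^{-1}=\beta H(Y)^{-1}(Y-Y')H(Y')^{-1}.\qquad∎$$

A union bound over a net would prove the next lemma with $\sqrt{n\log n}$. We remove the logarithm by joining $W$ to $h\cdot W$ along a path whose velocity is independent of its position.

**Lemma 2 (Supremum over an orbit).** *If $F:\mathbb H\to\mathbb R$ is 1-Lipschitz, then $\mathbb E\sup_{h\in\mathbb T}F(h\cdot W)\le\mathbb EF(W)+C\sqrt n$.*

*Proof.* By mollification we may take $F$ smooth. Fix $h$, and write $h_i\bar h_j=e^{2\pi\iota t_{ij}}$ with $t_{ij}\in[0,1)$. Take independent copies $W',W''$ of $W$. For $r\in[0,1]$, define $V(r)\in\mathbb H$ by
$$V_{ij}(r)=\sqrt{1-t_{ij}}\;e^{2\pi\iota t_{ij}r}\,W'_{ij}+\sqrt{t_{ij}}\;e^{-2\pi\iota(1-t_{ij})r}\,W''_{ij}\qquad(i<j).$$
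Each $V(r)$ has the law of $W$, and $V(1)=h\cdot V(0)$. Moreover $\mathbb E\dot V_{ij}\overline{V_{ij}}=0$. The variables are jointly circular Gaussian, so $\dot V(r)$ is independent of $V(r)$. Finally,
$$\mathbb E|\dot V_{ij}|^2=4\pi^2t_{ij}(1-t_{ij})\le\pi^2|h_i\bar h_j-1|\le2\pi^2\|h-\mathbf 1\|_\infty .$$
By Jensen's inequality, for every real $\theta$,
$$\mathbb Ee^{\theta(F(h\cdot W)-F(W))}\le\int_0^1\mathbb Ee^{\theta\langle\nabla F(V(r)),\dot V(r)\rangle}\,dr\le e^{\pi^2\theta^2\|h-\mathbf 1\|_\infty}.$$
Since $Q$ is invariant, the process $h\mapsto F(h\cdot W)$ has constant mean and sub-Gaussian increments for the metric $\|h-h'\|_\infty^{1/2}$. Its covering numbers satisfy $N(\eta)\le(C/\eta^2)^n$ for $\eta\le\sqrt2$. Dudley's inequality [22, Theorem 8.1.3] bounds the expected centered supremum by $C\int_0^{\sqrt2}\sqrt{\log N(\eta)}\,d\eta\le C\sqrt n$. ∎

We next use Strassen's theorem [20, Theorem 11]. Let $\nu,\nu'$ be Borel probability measures on a Polish space, and let $\Omega$ be a closed relation on it. Write $\Omega(K)$ for the set of points related to some point of $K$. If $\nu(K)\le\nu'(\Omega(K))+\delta$ for every compact $K$, then some coupling of $\nu$ and $\nu'$ gives $\Omega$ probability at least $1-\delta$.

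**Lemma 3 (Coupling).** *Let $n\ge C_0\kappa^{-5}$, and let $U=(\phi,M)$ be a summary of $Y\sim P$ with $B$ side bits. One can construct $Y'\sim P$, independent of $U$, such that*
$$\mathbb P(\|Y-Y'\|_F>r)\le2e^{-n},\qquad r=C\sqrt{n+B}.$$

*Proof.* By Lemma 1 and Cauchy–Schwarz, every event $E$ satisfies
$$P(E)^2\le e^nQ(E). \tag{3.6}$$

The law $P$ is invariant and $\phi$ is equivariant. Hence $(h\cdot Y,h\circ\phi)$ has the law of $(Y,\phi)$ for every $h$. It follows that $\phi$ is uniform and independent of $Y^\circ=\bar\phi\cdot Y$. Given $\phi=h$, the matrix $Y$ therefore has the law of $h\cdot Y^\circ$. Since $Y$ and $Y^\circ$ lie in the same orbit, every compact $K\subset\mathbb H$ satisfies
$$\mathbb P(Y\in K\mid\phi=h)\le P(\mathbb T\cdot K). \tag{3.7}$$

Call $u=(h,M_0)$ *typical* if $\mathbb P(M=M_0\mid\phi=h)\ge e^{-n}2^{-B}$. Then $U$ is typical with probability at least $1-e^{-n}$. Let $u$ be typical, and let $K$ be compact with $\mathbb P(Y\in K\mid U=u)\ge e^{-n}$. By (3.7), $P(\mathbb T\cdot K)\ge e^{-2n-B}$. By (3.6), $Q(\mathbb T\cdot K)\ge e^{-5n-2B}$.

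Put $F=\operatorname{dist}(\cdot,K)$ and $F_0(Y)=\inf_hF(h\cdot Y)$. The function $F_0$ is 1-Lipschitz and vanishes on $\mathbb T\cdot K$, so (F1) gives $\mathbb E_QF_0\le\sqrt{10n+4B}$. Lemma 2 applied to $-F$ gives $\mathbb E_QF\le\mathbb E_QF_0+C\sqrt n$. For a suitable $r=C\sqrt{n+B}$, (F1) now yields $Q(F>r)\le e^{-3n}$. By (3.6), $P(F>r)\le e^{-n}$.

Consequently, for every typical $u$ and every compact $K$,
$$\mathbb P(Y\in K\mid U=u)\le P(\operatorname{dist}(\cdot,K)\le r)+e^{-n}.$$
Apply this to the sections of a compact set of pairs $(u,Y)$, and integrate over $u$. This verifies Strassen's condition with $\delta=2e^{-n}$ for the laws $\mathrm{Law}(U,Y)$ and $\mathrm{Law}(U)\otimes P$, and the relation $\{u=u',\ \|Y-Y'\|_F\le r\}$. ∎

**Theorem 1 (Main result: information bound).** *Let $\sigma>\sqrt n$ and $\kappa=1-\sqrt n/\sigma$. Every summary with $B$ side bits satisfies*
$$J(U)\le C\kappa^{-5}\,\frac{n+B}{\sigma^2}.$$

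*Proof.* If $n<C_0\kappa^{-5}$, use (3.2). Otherwise take $(U,Y,Y')$ from Lemma 3, with $r\ge\sqrt n$, and put $D=Y-Y'$. We extend this triple in two ways.

- Under $\mathbb P$, draw $g$ from $\pi_Y$. Then $(g,Y,U)$ has the law used to define $J(U)$.
- Under $\mathbb P'$, draw $g$ from $\pi_{Y'}$. Then $(g,Y')$ is independent of $U$, and $Y'\sim P_g$ given $(g,U)$.

Expectations below are under $\mathbb P$ unless primed. Split $s(Y,g)=s(D,g)+s(Y',g)$. For the first term,
$$\mathbb E\|s(D,g)\|^2\le4\beta^2\,\mathbb E\operatorname{Tr}(D^2\Sigma(Y))\le4\beta^2a_1,\qquad a_1:=\mathbb E\big[\|D\|_F^2\|\Sigma(Y)\|_{op}\big].$$

For the second term, let $a=\mathbb E[s(Y',g)\mid g,U]/(2\lambda^2)$, a function of $(g,U)$. By (3.1),
$$\mathbb E'\exp\big(\langle a,s(Y',g)\rangle-\lambda^2\|a\|^2\big)\le1.$$
The Donsker–Varadhan inequality then gives
$$\frac1{4\lambda^2}\mathbb E\big\|\mathbb E[s(Y',g)\mid g,U]\big\|^2\le \mathrm{KL}(\mathbb P\|\mathbb P')=\mathbb E\,\mathrm{KL}(\pi_Y\|\pi_{Y'}).$$
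Since $d\pi_Y\propto e^{\beta g^HYg}\,dg$, we have
$$\mathrm{KL}(\pi_Y\|\pi_{Y'})+\mathrm{KL}(\pi_{Y'}\|\pi_Y)=\beta\langle D,\Sigma(Y)-\Sigma(Y')\rangle_F.$$
Altogether,
$$J(U)\le8\beta^2a_1+8\lambda^2\beta a_2,\qquad a_2:=\mathbb E\big[\|D\|_F\|\Sigma(Y)-\Sigma(Y')\|_F\big].$$

The event $\{Y,Y'\in\mathcal G,\ \|D\|_F\le r\}$ fails with probability at most $Cn^{-10}$. Because $\|\Sigma\|_F\le n$ and $\mathbb E\|D\|_F^4\le Cn^4$, its complement contributes $O(1)$ to $a_1$ and $a_2$. On the event, we use (3.3), (3.4) and the bound on $\mathbb E_P\|R\|_F$. This gives
$$a_1\le C\kappa^{-4}r^2,\qquad a_2\le C\kappa^{-4}(\beta r^2+r).$$
As $\lambda\le\min\{1,\beta r\}$, we conclude that $J(U)\le C\kappa^{-4}\beta^2r^2$. ∎

**Remark 2.** By (3.2), a synchronizer keeps a fraction $O(\kappa^{-5}/n)$ of the information. The fraction tends to zero as soon as $\sigma/\sqrt n-1\gg n^{-1/5}$.

### 3.2 Minimax risk of synchronizing first

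The following three lemmas are proved in Appendices A, B and C. The first converts information into risk.

**Lemma 4 (Lower bound).** *Suppose each $U(k)$ is computed from $Y(k)$ alone, and $J(U(k))\le n^2/v$ for all $k$. Then every estimator based on $U(1),\dots,U(T)$ has risk at least $c\,\psi(v)$.*

The second shows that the mean $m$ governs the smoothed estimator.

**Lemma 5 (Smoothing).** *Consider (2.5) with one of the three local estimates of Section 2.3, and suppose $m>0$.*

1. *For some $\tau$, the risk is at most $C\psi(d(1-m^2)/m^2)$.*
2. *If $\mathbb E|\operatorname{Im}z_j|\ge c_0>0$, then for every $\tau$ the risk is at least $c\,c_0^2\,\psi(d/m^2)$.*

The third supplies the procedures that attain the rates.

**Lemma 6 (Upper bounds).**

1. *The column rule has $m>0$ and $(1-m^2)/m^2\le C\sigma^2$.*
2. *If $\sigma\le(1-\epsilon)\sqrt n$ and $n\ge n_0(\epsilon)$, both $x(Y)$ and $\operatorname{ph}(x(Y))$ have $m>0$ and $d(1-m^2)/m^2\le C_\epsilon\sigma^2$.*
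3. *If $\sigma\ge1$, then $\mathcal R_B\le C\psi\big(\sigma^2+n^2\sigma^2/(n+B)\big)$.*

**Theorem 2 (Main result: risk of synchronizing first).** *Let $\epsilon\in(0,1)$. For all $n\ge2$, $T\ge1$, $S_T\ge0$ and $B\ge0$,*
$$\mathcal R_B\asymp_\epsilon\begin{cases}\psi(\sigma^2)&\text{if }\sigma\le(1-\epsilon)\sqrt n,\\[1mm] \psi\Big(\sigma^2+\dfrac{n^2\sigma^2}{n+B}\Big)&\text{if }\sigma\ge(1+\epsilon)\sqrt n.\end{cases}$$
*In the second case $\mathcal R_0\asymp_\epsilon\psi(n\sigma^2)$, and the smoothed column rule attains this rate. By comparison, $\mathcal R\asymp\psi(\sigma^2)$ for every $\sigma$.*

*Proof.* Changing $v$ by a constant factor changes $\psi(v)$ by at most that factor. Lemma 4 and (3.2) give $\mathcal R_B\ge\mathcal R\ge c\psi(\sigma^2)$. If $\sigma\ge(1+\epsilon)\sqrt n$, Lemma 4 and Theorem 1 also give $\mathcal R_B\ge c_\epsilon\psi(n^2\sigma^2/(n+B))$. This proves the lower bounds.

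By Lemmas 5(1) and 6(1), the smoothed column rule has risk at most $C\psi(n\sigma^2)$. In the first case, use this rule when $n<n_0(\epsilon)$, and otherwise use $\operatorname{ph}(x(Y))$ with Lemma 6(2). The second case is Lemma 6(3).

Finally, $\mathcal R\le C\psi(\sigma^2)$ follows from the first case when $\sigma\le1$, and from Lemma 6(3) with $B=n^2$ when $\sigma\ge1$. ∎

### 3.3 Risk of local TRS with global smoothing

Above the threshold, the column rule has $m\asymp1/\sigma$. We now show that the mean of the TRS solution is smaller by a factor $\sqrt n$.

**Proposition 1.** *Let $\sigma\ge(1+\epsilon)\sqrt n$ and $n\ge n_0(\epsilon)$. The local estimate $x(Y)$ satisfies*
$$\frac{c}{\sigma\sqrt n}\le m\le\frac{C_\epsilon}{\sigma\sqrt n},\qquad \mathbb E|\operatorname{Im}z_j|\ge c.$$

*Proof.* Work under $P_g$, and put $g_{[a]}=u_a^H\tilde g$. Given $\tilde Y$, the variables $y_{[a]}$ are independent with laws $C\mathcal N(\beta g_{[a]},1)$.

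Let $\mathcal F$ be generated by $\tilde Y$ and the moduli $|y_{[a]}|$. By (2.2), $\mu$ is $\mathcal F$-measurable. Given $\mathcal F$, the argument of $\overline{g_{[a]}}y_{[a]}$ has density proportional to $\exp(2\beta|g_{[a]}y_{[a]}|\cos\theta)$. The modified Bessel functions satisfy $0\le I_1(t)\le tI_0(t)/2$ for $t\ge0$. Hence
$$w_a:=\mathbb E\big[\operatorname{Re}(\overline{g_{[a]}}y_{[a]})\mid\mathcal F\big]=|g_{[a]}y_{[a]}|\,\frac{I_1}{I_0}\big(2\beta|g_{[a]}y_{[a]}|\big)\in\big[0,\ \beta|g_{[a]}y_{[a]}|^2\big].$$
For every $g$,
$$d\,m=\mathbb E\operatorname{Re}(\tilde g^Hx)=\mathbb E\sum_a\frac{w_a}{\mu-\gamma_a}. \tag{3.8}$$

*Upper bound on $m$.* Average (3.8) over uniform $g$. We have $\mathbb E[|g_{[a]}|^2\mid Y]\le\|\Sigma(Y)\|_{op}$ and $\sum_a|y_{[a]}|^2/(\mu-\gamma_a)=y^Hx$. Therefore
$$d\,m\le\beta\,\mathbb E_P\big[\|\Sigma\|_{op}\,y^Hx\big].$$

Let $\Lambda=\lambda_{\max}(Y)$, with unit eigenvector $p=(p_1,\tilde p)$, almost surely unique up to phase. Both $\Lambda$ and $\gamma_1$ are nonnegative, since the matrices have trace zero. Test $Y$ on the vector $(2,x)$, and compare $x$ with $\pm\sqrt d\,u_1$ in the TRS. This gives
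$$x^H\tilde Yx+4y^Hx\le(d+4)\Lambda,\qquad x^H\tilde Yx+2y^Hx\ge d\gamma_1 .$$
Also $y^H\tilde p=\Lambda p_1$, so $\gamma_1\ge\tilde p^H\tilde Y\tilde p=\Lambda(1-2|p_1|^2)$. Combining the three inequalities,
$$y^Hx\le\Lambda(2+d|p_1|^2).$$

The law $P$ and the quantities $\Lambda$ and $\|\Sigma\|_{op}$ are invariant under permutations of all $n$ nodes. We may therefore replace $|p_1|^2$ by $1/n$ in the expectation. By Lemma 1, using $\|\Sigma\|_{op}\le n$ outside $\mathcal G$,
$$d\,m\le3\beta\,\mathbb E_P\big[\Lambda\|\Sigma\|_{op}\big]\le C_\epsilon\beta\sqrt n .$$

*Lower bound on $m$.* From $\mu x=\tilde Yx+y$ we get
$$\mu-\gamma_a\le\Delta:=2\|\tilde Y\|_{op}+\|y\|/\sqrt d.$$
Put $w=\sum_aw_a$, so that $\mathbb E[w\mid\tilde Y]=\beta d$. As $\beta\sqrt d\le1$, we have $\mathbb E\|\tilde Y\|_{op}\le C\sqrt d$, $\mathbb E\|y\|^2\le2d$ and $\mathbb E[|y_{[a]}|^4\mid\tilde Y]\le C$. With the upper bound on $w_a$, these give $\mathbb E[w\Delta]\le C\beta d^{3/2}$. By (3.8) and Cauchy–Schwarz,
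$$d\,m\ge\mathbb E[w/\Delta]\ge(\mathbb Ew)^2/\mathbb E[w\Delta]\ge c\beta\sqrt d .$$

*The imaginary part.* Let $P^0$ be the law obtained from $P_{\mathbf 1}$ by setting the mean of $y$ to zero. Fix a small absolute constant $\delta>0$. With $P^0$-probability tending to one,
$$\|\tilde Y\|_{op}\le4\sqrt d,\qquad x^H\tilde Yx\ge d\gamma_1-2\sqrt d\,\|y\|\ge d^{3/2},$$
$$\max_{|I|\le\delta d}\|\tilde Y_{II}\|_{op}\le C\sqrt{\delta\log(e/\delta)\,d}.$$
These follow from (F1) and (F2), with a union bound over at most $(e/\delta)^{\delta d}$ sets for the last one.

On this event, the set $I=\{j:|x_j|\ge\delta\}$ has more than $\delta d$ elements. Otherwise
$$x^H\tilde Yx\le d\|\tilde Y_{II}\|_{op}+2\delta d\|\tilde Y\|_{op}<d^{3/2}.$$
By exchangeability, $P^0(|x_j|\ge\delta)\ge\delta/2$ for large $n$.

Rotating $y$ by a common phase preserves $P^0$ and rotates $x$ by that phase. So the event $E=\{|\operatorname{Im}x_j|\ge\delta/2\}$ has $P^0(E)\ge\delta/3$. Finally, Cauchy–Schwarz gives $P^0(E)^2\le e^{2\beta^2d}P_{\mathbf 1}(E)\le e^2P_{\mathbf 1}(E)$. ∎

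**Theorem 3 (Main result: risk of `LTRS-GS-DynSync`).** *Let $\epsilon\in(0,1)$ and $n\ge n_0(\epsilon)$. For all $T\ge1$ and $S_T\ge0$,*
$$\mathcal R_{\rm TRS}\asymp_\epsilon\begin{cases}\psi(\sigma^2)&\text{if }\sigma\le(1-\epsilon)\sqrt n,\\ \psi(n^2\sigma^2)&\text{if }\sigma\ge(1+\epsilon)\sqrt n.\end{cases}$$

*Proof.* In the first case, Lemmas 5(1) and 6(2) give the upper bound, and $\mathcal R_{\rm TRS}\ge\mathcal R$ gives the lower bound. In the second case, Proposition 1 gives $d/m^2\asymp_\epsilon n^2\sigma^2$, and both parts of Lemma 5 apply. ∎

**Corollary 1 (Consistency).** *Put $T_{\rm eff}=\max\{1,\min\{T,\sqrt{nT/S_T}\}\}$. Along any sequence of problems with $n\ge n_0(\epsilon)$ and $\sigma\ge(1+\epsilon)\sqrt n$:*

- *$\mathcal R=o(nT)$ if and only if $\sigma^2=o(nT_{\rm eff})$;*
- *$\mathcal R_0=o(nT)$ if and only if $\sigma^2=o(T_{\rm eff})$;*
- *$\mathcal R_{\rm TRS}=o(nT)$ if and only if $\sigma^2=o(T_{\rm eff}/n)$.*

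*Proof.* The ratio
$$\frac{\psi(v)}{nT}=\min\Big\{1,\ \frac vn,\ \frac v{nT}+\Big(\frac{v}{n\sqrt{nT/S_T}}\Big)^{2/3}\Big\}$$
tends to zero exactly when $v=o(nT_{\rm eff})$. Apply Theorems 2 and 3. ∎

**Remark 3.** A central message of [1] is that smoothness in time raises the tolerable noise level. If $1\ll T_{\rm eff}=O(n)$, unrestricted estimators tolerate any $\sigma=o(\sqrt{nT_{\rm eff}})$. Procedures that keep only the synchronized angles stop at $\sigma=(1+o(1))\sqrt n$, the threshold for a single snapshot.

**Remark 4.** The AGN simulations in [1] use $n=30$. They report that the three proposed methods behave alike for $1<\sigma<5$, and that matrix smoothing is best for larger $\sigma$. This is consistent with a transition at $\sqrt{30}\approx5.5$, although our constants are not explicit at that size.

## 4 Concluding remarks

Up to constants, synchronizing before smoothing costs nothing below the noise level $\sqrt n$. Above that level it multiplies the effective variance by $n$, and no choice of equivariant solver or of smoother avoids this. The TRS algorithm of [1] loses a second factor $n$.

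We have not determined the behaviour in the critical window $\sigma=(1+o(1))\sqrt n$. Our lower bounds concern snapshots that are solved separately. They do not cover warm-started solvers or the global relaxation of [1], and Theorem 3 does not cover data-driven choices of $\tau$. The Outliers model of [1] needs a different analysis, since its uncorrupted measurements are exact.

## Appendix A. Proof of Lemma 4

We use Assouad's method around a uniformly random base point.

Under $P_g$, a statistic $U$ has density $f_g(u)=\mathbb E_Q[\ell(Y,g)\mid U=u]$ with respect to its law under $Q$. By dominated convergence, $f_g(u)$ is positive and continuously differentiable in the angles of $g$, with $\partial_j\log f_g=\mathbb E[s_j\mid g,U]$. Let $J_j$ be the $j$th term in $J(U)$. Let $g'$ be $g$ with its $j$th angle shifted by $t$, where $j\ge2$. Applying Cauchy–Schwarz along the shift and averaging over uniform $g$ gives
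$$\mathbb E\,\|\sqrt{f_g}-\sqrt{f_{g'}}\|_{L^2}^2\le t^2J_j/4. \tag{A.1}$$

Fix $L\in[T]$, and cut $[T]$ into $\lfloor T/L\rfloor$ blocks of length $L$ and a remainder. Draw $g^0$ uniformly from $\mathbb T$. Draw independent fair bits $\omega_{jb}$ for each node $j\ge2$ and each block $b$. At the $l$th time of block $b$, set
$$g_j^*(k)=g_j^0\exp\Big(\iota\delta\,\omega_{jb}\sin\frac{\pi l}{L+1}\Big),\qquad\delta^2=\min\Big\{1,\ \frac v{nL},\ \frac{S_TL^2}{\pi^2nT}\Big\}.$$
On the remainder, set $g^*(k)=g^0$. Each angle moves by at most $\pi\delta/L$ per step, so (1.1) holds. Given the bits, each $g^*(k)$ is uniform on $\mathbb T$.

Let $\mathrm{TV}_{jb}$ be the total variation distance between the two laws of $(U(k))_k$ for $\omega_{jb}=0,1$, given $g^0$ and the other bits. Squared Hellinger distance dominates $\mathrm{TV}^2$ and is subadditive over products. So (A.1) gives
$$\sum_{j\ge2}\mathbb E\,\mathrm{TV}_{jb}^2\le\frac{L\delta^2n^2}{4v}\le\frac n4\le\frac d2 .$$
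Hence $\sum_{j\ge2}\mathbb E\,\mathrm{TV}_{jb}\le d/\sqrt2$.

On block $b$, the two candidate trajectories of node $j$ are at squared distance at least $c\delta^2L$. The Bayes loss there is therefore at least $c\delta^2L(1-\mathbb E\,\mathrm{TV}_{jb})$. Summing over $j$ and $b$, the risk is at least
$$c\,nT\delta^2\ge c\min\{nT,\ vT/L,\ S_TL^2\}. \tag{A.2}$$
Repeat the argument with one block of length $T$, the sine replaced by 1, and $\delta^2=\min\{1,v/(nT)\}$. The signals are now constant in time, and we get the lower bound $c\min\{nT,v\}$.

Let $L_*=(vT/S_T)^{1/3}$. If $L_*\le1$, use (A.2) with $L=1$. If $1<L_*\le T$, use (A.2) with $L=\lceil L_*\rceil$. If $L_*>T$, use the bound for constant signals. Each case gives $c\psi(v)$. ∎

## Appendix B. Proof of Lemma 5

**Part 1.** By (2.1), $\|\hat g-g^*\|\le2\|\Pi e/m-\tilde g^*\|$. The vector $\Pi e/m$ has mean $\Pi\tilde g^*$ and total variance $\tau d(1-m^2)/m^2$. The loss is also at most $4nT$. Apply (2.3) and (2.4).

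**Part 2.** Fix a node $j$ and a time $k$. Write $\zeta=(\Pi e_j)(k)$, and let $\alpha$ be the true phase. Since $|\operatorname{Im}(\bar\alpha\zeta)|\le|\zeta|\,|\operatorname{ph}(\zeta)-\alpha|$, Cauchy–Schwarz gives
$$\mathbb E|\operatorname{ph}(\zeta)-\alpha|^2\ge\frac{(\mathbb E|\operatorname{Im}(\bar\alpha\zeta)|)^2}{|\mathbb E\zeta|^2+\Pi_{kk}}. \tag{B.1}$$

First take $g^*\equiv\mathbf 1$, so that $\mathbb E\zeta=m$. The variables $\operatorname{Im}e_j(l)$ are independent and symmetric. Jensen's inequality for their moduli and Khintchine's inequality for their signs give $\mathbb E|\operatorname{Im}\zeta|\ge c\,c_0\sqrt{\Pi_{kk}}$. Summing (B.1), the risk is at least
$$\frac{c\,c_0^2\,d\tau}{m^2+2\tau/T}\ge c\,c_0^2\min\{d\tau/m^2,\ dT\}. \tag{B.2}$$
This proves the claim if $\tau>m^2T$.

Suppose now that $\tau\le m^2T$. Then $\tau<T$, because $m<1$. Give every node other than the anchor the trajectory
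$$\alpha(k)=\sqrt{1-f(k)^2}+\iota f(k),\qquad f(k)=a\cos\frac{\pi\tau(k-\frac12)}T,\qquad a^2=\min\Big\{\frac14,\frac{S_TT}{\pi^2d\tau^2}\Big\}.$$
We have $\|f\|^2=a^2T/2$. The quadratic variation of the signal is at most $2d(\pi\tau/T)^2\|f\|^2\le S_T$.

Since $\Pi f=0$, the sequence $\varrho=\Pi\alpha$ is real, and $\|\varrho-\mathbf 1\|^2\le Ta^4\le T/16$. So $\varrho(k)\ge1/2$ at all but $T/4$ times. At those times, $\mathbb E\zeta=m\varrho(k)$ and $\Pi_{kk}\le2m^2$. The right side of (B.1) is then at least
$$\frac{\varrho(k)^2f(k)^2}{\varrho(k)^2+2}\ge\frac{f(k)^2}9 .$$
Hence the risk is at least $da^2T/36\ge c\min\{dT,S_TT^2/\tau^2\}$.

Put $v=d/m^2$. Together with (B.2), the risk is at least $c\,c_0^2\min\{nT,\ v\tau+S_TT^2/\tau^2\}$. For every $\tau\ge1$, this is at least $c\,c_0^2\psi(v)$. ∎

## Appendix C. Proof of Lemma 6

**Part 1.** For $a>0$ and $\xi_0\sim C\mathcal N(0,1)$, put $\chi(a)=\mathbb E\operatorname{ph}(a+\xi_0)$. The column rule has $m=\chi(\beta)$. A change of measure and symmetry give
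$$\chi(a)=e^{-a^2}\,\mathbb E\Big[\frac{\operatorname{Re}\xi_0}{|\xi_0|}\sinh(2a\operatorname{Re}\xi_0)\Big]\ge c\,ae^{-a^2}.$$
Also, (2.1) gives $2(1-\chi(a))=\mathbb E|\operatorname{ph}(a+\xi_0)-1|^2\le4/a^2$. Use the first bound for $\beta\le2$ and the second for $\beta\ge2$.

**Part 2.** Under $P_{\mathbf 1}$ we have $\tilde Y=\beta(\mathbf 1\mathbf 1^H-I)+\tilde W$ and $y=\beta\mathbf 1+\xi$. Here $\xi$ is a standard complex Gaussian vector independent of $\tilde W$. Let $u=u_1$, with phase chosen so that $u^H\mathbf 1\ge0$, and put $\zeta=\operatorname{ph}(u^Hy)$.

By (2.2), the component of $x$ along $u$ has phase $\zeta$. Since $\|x\|^2=d$,
$$\|x-\sqrt d\,\zeta u\|\le\sqrt2\,\|(I-uu^H)x\|\le\sqrt2\ \frac{\beta\|\sqrt d\,u-\mathbf 1\|+\|\xi\|}{\gamma_1-\gamma_2}. \tag{C.1}$$
By (F2) and (F3), $\mathbb E\|\sqrt d\,u-\mathbf 1\|^2\le C\sigma^2$. By (2.1),
$$\sqrt d\,|\zeta-1|\le2\|\sqrt d\,u-\mathbf 1\|+2\sigma|u^H\xi|,\qquad u^H\xi\sim C\mathcal N(0,1).$$
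On the event $\|\tilde W\|_{op}\le\beta d/4$, we have $\gamma_1-\gamma_2\ge\beta d/2$. The complement has probability at most $C\sigma^2/d$ by Markov's inequality, and $\|x-\mathbf 1\|^2\le4d$ always. Combining these bounds gives $\mathbb E\|x-\mathbf 1\|^2\le C\sigma^2$.

By (2.1), both $z=x$ and $z=\operatorname{ph}(x)$ therefore satisfy
$$d(1-m^2)\le2d(1-m)=\mathbb E\|z-\mathbf 1\|^2\le C_1\sigma^2 .$$
It remains to show that $m\ge c_\epsilon$. This is immediate if $\sigma^2\le d/C_1$. For the remaining values of $\sigma$, by compactness it suffices to show that $m$ has a positive limit whenever $n\to\infty$ and $\lambda\to\lambda_0\in(1,\infty)$.

Along such a sequence, $\tilde Y/\sqrt d$ is within $o_P(1)$ in operator norm of $G+\lambda_0\mathbf 1\mathbf 1^H/d$, where $G$ is a GUE matrix with limiting spectrum $[-2,2]$. We apply [5, Theorems 2.1 and 2.2] to the latter matrix. Its two largest eigenvalues tend to $\lambda_0+1/\lambda_0$ and $2$. The squared overlap of its leading eigenvector with $\mathbf 1/\sqrt d$ tends to $1-\lambda_0^{-2}$. By unitary invariance, the component of that eigenvector orthogonal to $\mathbf 1$ has a uniformly random direction.

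Put $a=\sqrt{\lambda_0^2-1}$. Because of the spectral gap, the same description holds for $u$ up to $o_P(1)$. That is, for some standard complex Gaussian vector $\xi'$,
$$\|\sqrt d\,u-\lambda_0^{-1}(a\mathbf 1+\xi')\|=o_P(\sqrt d).$$
Moreover $u^Hy$ converges in law to $a+\xi_0$, so $\mathbb E\zeta\to\chi(a)$. The right side of (C.1) is $O_P(1)$. The law of large numbers now gives
$$\frac1d\sum_jx_j=\frac{a}{\lambda_0}\,\zeta+o_P(1),\qquad\frac1d\sum_j\operatorname{ph}(x_j)=\chi(a)\,\zeta+o_P(1).$$
For the second relation, apply (2.1) to the coordinates with $|a+\xi'_j|\ge\eta$. The expected fraction of the others is at most $\eta^2$, and we let $\eta\to0$.

Both averages are bounded by 1. So $m$ tends to $a\chi(a)/\lambda_0$ for $z=x$, and to $\chi(a)^2$ for $z=\operatorname{ph}(x)$. Both limits are positive.

**Part 3.** Let $q=\min\{d,1+\lfloor B/n\rfloor\}$. Split $\{2,\dots,n\}$ into $\lceil d/q\rceil\le1+2n^2/(n+B)$ groups of size at most $q$.

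Use the column rule as the synchronizer. For each pair $i<j$ within a group, store an independently randomized element of $\{\pm1\pm\iota\}$ with conditional mean $\operatorname{ph}(Y_{ij})$. This takes at most $n(q-1)\le B$ bits.

Divide all these quantities by $\chi(\beta)\ge c/\sigma$. For a group $V$ with true phases $g_V(k)$, we obtain a vector $b(k)$ with mean $g_V(k)$. We also obtain a Hermitian matrix $X(k)$, given a unit diagonal, with mean $G_V(k)=g_V(k)g_V(k)^H$. The entries of the vectors and the upper entries of the matrices are all independent and bounded by $C\sigma$.

Let $u$ be a unit leading eigenvector of $(\Pi X)(k)$. Estimate $g_V(k)$ by $\operatorname{ph}(uu^H(\Pi b)(k))$. By (2.1) and (F3), the squared error is at most
$$\frac C{|V|}\|(\Pi X)(k)-G_V(k)\|_{op}^2+C\big|u^H\big((\Pi b)(k)-g_V(k)\big)\big|^2 .$$
The centered entries of $(\Pi X)(k)$ have sub-Gaussian norm at most $C\sigma\sqrt{\Pi_{kk}}$, and $u$ is independent of $b$. By (F2), the expected squared error is at most
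$$C\Big(\sigma^2\Pi_{kk}+\frac1{|V|}\|(\Pi G_V-G_V)(k)\|_F^2+\|(\Pi g_V-g_V)(k)\|^2\Big).$$
We have $\|G_V(k+1)-G_V(k)\|_F^2\le4|V|\,\|g_V(k+1)-g_V(k)\|^2$. Summing over $k$ and $V$ and using (2.3), the risk is at most
$$C\big(\lceil d/q\rceil\sigma^2\tau+S_TT^2\tau^{-2}\mathbb 1_{\tau<T}\big).$$
It is also at most $4nT$, so (2.4) completes the proof. ∎
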